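\documentclass[10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[An elementary obstruction on the half-sphere]{An elementary proof of the obstruction to contraction theorems on the half-sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Caffarelli's contraction theorem has no direct analogue on the half-sphere. Indeed, Fathi, Fradelizi, Gozlan and Zugmeyer proved that every $1$-Lipschitz bijection of the closed half-sphere is an isometry, and that the optimal map from the uniform measure to a non-uniform one, with density bounded away from $0$ and $\infty$, is never $1$-Lipschitz. We derive both facts from a few lines of linear algebra. In dimension $n$, the argument only requires the image of the map, or the support of the target measure, to contain the $2n$ points $\pm e_1,\ldots,\pm e_n$ of the equator.
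\end{abstract}

\maketitle

\section{Introduction}

This note gives an elementary proof of a rigidity property of $1$-Lipschitz maps on the half-sphere. That property explains the failure, in this setting, of the following result of Caffarelli \cite{Caf00}, which we recall only as background.

\begin{thm}
If $\gamma$ is the standard Gaussian measure on $\R^n$ and $e^{-V}\gamma$ is a probability measure with $V:\R^n\to\R\cup\{+\infty\}$ convex, then the quadratic optimal transport from $\gamma$ to $e^{-V}\gamma$ is given by a $1$-Lipschitz map.
\end{thm}

Spectral and concentration inequalities pass from a measure to its $1$-Lipschitz images, so a version of this theorem with a spherical source would account for several comparison results at once. E.~Milman \cite{Mil18} formulated a conjecture of this kind; its present status is described in \cite{AHZ26,Ary26}. We are concerned with a variant for the half-sphere, proposed by Beck and Jerison \cite{BJ21}.

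Fix $n\geq 2$. We write $e_1,\ldots,e_{n+1}$ for the canonical basis of $\R^{n+1}$, $N=e_{n+1}$ for the north pole of the unit sphere $\Sd^n$, and $\Sd^n_+=\{x\in\Sd^n: x\cdot N\geq 0\}$ for the closed half-sphere. The normalized volumes of $\Sd^n$ and $\Sd^n_+$ are $\sigma$ and $\sigma_+$. Lipschitz constants and closed balls $B(x,r)$ refer to the distance $d(x,y)=\arccos(x\cdot y)$.

Given a probability measure $\nu$ on $\Sd^n_+$, the optimal map from $\sigma_+$ to $\nu$ is the minimizer of $\int d^2(x,T(x))\,d\sigma_+(x)$ among the maps $T$ with $T_\#\sigma_+=\nu$. It exists and is unique up to null sets \cite{McC01}. We call it $1$-Lipschitz if it is so on a set of full measure. Such a set is dense, so the map then has a $1$-Lipschitz representative $\Sd^n_+\to\Sd^n_+$.

Beck and Jerison \cite[Section 4]{BJ21} considered probability measures $\nu$ proportional to $e^{-V}\mathbf{1}_K\,\sigma_+$, where the set $K\subset\Sd^n_+$ and the function $V:K\to\R$ are geodesically convex. In the formulation of \cite{FFGZ24}, they asked:
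\begin{itemize}
\item[(a)] Must $\nu$ be the image of $\sigma_+$ under some $1$-Lipschitz injection $\Sd^n_+\to K$?
\item[(b)] Must the optimal map from $\sigma_+$ to $\nu$ be $1$-Lipschitz?
\end{itemize}
Fathi, Fradelizi, Gozlan and Zugmeyer \cite{FFGZ24} answered no to both. For (a), they show that a $1$-Lipschitz bijection of $\Sd^n_+$ is an isometry fixing $N$. Their proof combines invariance of domain, a Hausdorff measure estimate on the equator and a lemma of Valentine \cite{Val45}. For (b), they show that if $\nu\neq\sigma_+$ has a density bounded away from $0$ and $\infty$ on $\Sd^n_+$, then the optimal map is not $1$-Lipschitz. This is reduced to the bijective case by a reflection argument and Loeper's regularity theorem \cite{Loe11}.

Two shorter routes are already available. First, by a theorem of Freudenthal and Hurewicz \cite{FH36}, every $1$-Lipschitz surjection of a compact metric space onto itself preserves distances. The usual proof \cite[Theorem 1.6.15]{BBI01} minimizes a sum of mutual distances over $\varepsilon$-nets. Second, Aryan, Han and Zhu \cite[Section 1]{AHZ26} deduce from the area formula for Lipschitz maps that a fully supported density which is a $1$-Lipschitz image of $\sigma_+$ must be constant. Their argument identifies the measure, but not the map.

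The proof given here identifies the map and the measure together, and it uses no nets, no volume estimates and no outside theorem. We simply read off the coordinates of the map from the Lipschitz condition. Moreover, surjectivity, on which all the arguments above rely, is replaced by the assumption that $2n$ given points lie in the image.

The ingredients are classical. Writing the Lipschitz condition with scalar products is a standard device, which appears for another purpose in \cite[Proposition 10]{FFGZ24}. Pulling back antipodal pairs is familiar from the study of non-expansive bijections of unit balls, see Cascales, Kadets, Orihuela and Wingler \cite{CKOW16}. Closest in spirit is the work of Levchenko and Zavarzina \cite{LZ26}, who use the parallelogram law to show that a non-contractive self-map of the whole unit sphere of a Hilbert space preserves distances. Our contribution is to observe that, on the half-sphere, $n$ antipodal pairs of the equator determine everything.

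Section \ref{sec:main} contains the entire proof. Section \ref{sec:other} is a complement on targets supported in smaller caps.

\section{Rigidity of contractions of the half-sphere}\label{sec:main}

\subsection{Surjective $1$-Lipschitz maps are isometries}

The idea is that two antipodal values can only be taken at antipodal points. Comparing an arbitrary point with these two gives opposite inequalities, and hence an equality.

\begin{thm}\label{thm:main}
Let $T:\Sd^n_+\to\Sd^n_+$ be a $1$-Lipschitz map whose image contains $\pm e_1,\ldots,\pm e_n$. Then $T$ is the restriction of an orthogonal transformation of $\R^{n+1}$ fixing $N$. In particular, $T_\#\sigma_+=\sigma_+$.
\end{thm}

\begin{proof}
As $\arccos$ is decreasing, the Lipschitz condition reads
\begin{equation}\label{eq:lip}
x\cdot y\leq T(x)\cdot T(y),\qquad \forall x,y\in\Sd^n_+.
\end{equation}
For $1\leq i\leq n$, choose $a_i,b_i\in \Sd^n_+$ with $T(a_i)=e_i$ and $T(b_i)=-e_i$. By \eqref{eq:lip}, $a_i\cdot b_i\leq -1$, so $b_i=-a_i$. Since $a_i$ and $-a_i$ both lie in $\Sd^n_+$, we have $a_i\cdot N=0$. Taking $y=a_i$ and then $y=-a_i$ in \eqref{eq:lip} gives
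\[
T(x)\cdot e_i=x\cdot a_i,\qquad \forall x\in\Sd^n_+.
\]
With $x=a_j$, this shows that $(a_1,\ldots,a_n,N)$ is an orthonormal basis. Hence
\[
(T(x)\cdot N)^2=1-\sum_{i=1}^n(x\cdot a_i)^2=(x\cdot N)^2.
\]
Both $T(x)\cdot N$ and $x\cdot N$ are non-negative, so $T(x)=(x\cdot a_1,\ldots,x\cdot a_n,x\cdot N)$.
\end{proof}

The theorem applies to every surjective $1$-Lipschitz self-map of $\Sd^n_+$. It therefore contains \cite[Proposition 4 and Corollary 6]{FFGZ24}.

\begin{rem}
None of the $2n$ points can be left out. For instance, the folding map $x\mapsto(|x_1|,x_2,\ldots,x_{n+1})$ is $1$-Lipschitz and not injective, and it reaches all of them except $-e_1$.
\end{rem}

\subsection{Non-uniform measures with full support are not contractions of $\sigma_+$}

Since injectivity was not assumed, the passage to optimal maps needs no regularity theory.

\begin{cor}\label{cor:transport}
Let $\nu$ be a probability measure on $\Sd^n_+$ whose support contains $\pm e_1,\ldots,\pm e_n$. The following are equivalent:
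\begin{itemize}
\item[(i)] $\nu=\sigma_+$;
\item[(ii)] the optimal map from $\sigma_+$ to $\nu$ is $1$-Lipschitz;
\item[(iii)] $\nu=T_\#\sigma_+$ for some $1$-Lipschitz map $T:\Sd^n_+\to\Sd^n_+$.
\end{itemize}
\end{cor}

\begin{proof}
Under (i) the optimal map is the identity, which gives (ii), and (ii) clearly implies (iii). Under (iii), the set $T(\Sd^n_+)$ is compact and has $\nu$-measure $1$, so
\begin{equation}\label{eq:supp}
\supp\nu\subset T(\Sd^n_+).
\end{equation}
Theorem \ref{thm:main} now gives (i).
\end{proof}

A measure with a positive density has full support. We thus recover \cite[Proposition 2 and Corollary 7]{FFGZ24}, without any symmetry assumption or bound on the density.

To answer the two questions, take $K=\Sd^n_+$ and $V(x)=-x_{n+1}$. A unit speed geodesic $c$ contained in $\Sd^n_+$ satisfies $c''=-c$, so $(V\circ c)''=c_{n+1}\geq 0$ and $V$ is convex. The probability measure
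\[
d\nu(x)=\frac1Z\, e^{x_{n+1}}\,d\sigma_+(x)
\]
has full support and differs from $\sigma_+$. By Corollary \ref{cor:transport}, \emph{both {\rm (a)} and {\rm (b)} fail for $\nu$, in every dimension $n\geq 2$.} A reader who requires $K$ to contain every minimizing geodesic between its points, antipodal ones included, may take for $K$ the open half-sphere. This does not change $\nu$.

\section{Smaller target domains}\label{sec:other}

The argument of Theorem \ref{thm:main} still gives information when the support of the target only contains two nearly antipodal points. Below, $|\cdot|$ is the Euclidean norm.

\begin{prop}\label{prop:stable}
Let $\nu=T_\#\sigma_+$, where $T:\Sd^n_+\to\Sd^n_+$ is $1$-Lipschitz. Then
\[
\left|\left(\int (y\cdot p)^2\,d\nu(y)\right)^{1/2}-\frac{1}{\sqrt{n+1}}\right|\leq 2|p+q|,\qquad\forall p,q\in\supp\nu.
\]
\end{prop}

\begin{proof}
By \eqref{eq:supp}, we can write $p=T(a)$ and $q=T(b)$. By \eqref{eq:lip}, $a\cdot b\leq p\cdot q$, that is, $|a+b|\leq|p+q|$. For $x\in\Sd^n_+$, the numbers $T(x)\cdot p-x\cdot a$ and $T(x)\cdot q-x\cdot b$ are non-negative, again by \eqref{eq:lip}, and their sum is
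\[
T(x)\cdot(p+q)-x\cdot(a+b)\leq 2|p+q|.
\]
Hence $|T(x)\cdot p-x\cdot a|\leq 2|p+q|$. Since $x\mapsto(x\cdot a)^2$ is even,
\[
\int(x\cdot a)^2\,d\sigma_+(x)=\int(x\cdot a)^2\,d\sigma(x)=\frac1{n+1}.
\]
We conclude by the triangle inequality in $L^2(\sigma_+)$.
\end{proof}

\begin{cor}\label{cor:caps}
Let $f:[0,1]\to(0,\infty)$ be continuous and strictly increasing. For $0<r\leq\pi/2$, let $\nu_r$ be the probability measure proportional to $f(x_{n+1})\mathbf{1}_{B(N,r)}\,\sigma_+$. For all $r$ close enough to $\pi/2$, depending on $n$ and $f$, no $1$-Lipschitz map transports $\sigma_+$ to $\nu_r$.
\end{cor}

\begin{proof}
Suppose that such maps exist along a sequence $r\to\pi/2$. Apply Proposition \ref{prop:stable} to the points $p,q=(\cos r)N\pm(\sin r)e_1$, for which $|p+q|=2\cos r$. By dominated convergence, $\int y_1^2\,d\nu_{\pi/2}=1/(n+1)$. By symmetry the same holds for $y_2,\ldots,y_n$, and hence for $y_{n+1}$, as $|y|=1$. This means that $y_{n+1}^2$ and $f(y_{n+1})$ are uncorrelated under $\sigma_+$. But their covariance is
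\[
\frac12\iint\big(x_{n+1}^2-y_{n+1}^2\big)\big(f(x_{n+1})-f(y_{n+1})\big)\,d\sigma_+(x)\,d\sigma_+(y)>0. \qedhere
\]
\end{proof}

For $f(t)=e^{-\arccos^2 t}$, this includes \cite[Remark 3]{FFGZ24}, which deals with optimal maps along a sequence of radii.

\begin{rem}
The blow-up of Lipschitz constants in \cite[Remark 9]{FFGZ24} also needs no regularity theory. The usual comparison of balls, recalled for instance in \cite[Section 1]{AHZ26}, is enough. Let $\nu=T_\#\sigma_+$ with $T:\Sd^n_+\to\Sd^n_+$ an $L$-Lipschitz map, $L>0$, and let $p\in\supp\nu$. As in \eqref{eq:supp}, $p=T(a)$ for some $a\in\Sd^n_+$. Then, for $s>0$,
\[
\nu(B(p,s))\geq\sigma_+(B(a,s/L))\geq\sigma(B(a,s/L))=\sigma(B(N,s/L)).
\]
The second inequality holds because the reflection across the equator sends the lower part of $B(a,s/L)$ into its upper part. Now suppose that $\nu_k\to\delta_N$ weakly, and that the supports of the $\nu_k$ share a point $p\neq N$. For $s<d(p,N)$ we have $\nu_k(B(p,s))\to0$. So the Lipschitz constants of any maps transporting $\sigma_+$ to $\nu_k$ tend to infinity. The concentration estimate of \cite[Proposition 12]{FFGZ24} is a separate statement, which we do not revisit.
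\end{rem}

There are also positive results on smaller domains. Answering the question that closes \cite{FFGZ24}, Aryan, Han and Zhu proved that the uniform measure on a closed convex subset of $\Sd^n_+$ with positive volume is always a $1$-Lipschitz image of $\sigma_+$ \cite[Theorem 1.4]{AHZ26}. For $n=2$ and $f(t)=e^t$, their results show that $\nu_r$ is such an image when $r<\pi/3$; see the discussion of caps after \cite[Corollary 1.6]{AHZ26}. In view of Corollary \ref{cor:caps}, this suggests the following problem, which our argument does not settle.

\begin{question}
For $f(t)=e^t$, what is the set of radii $r$ such that $\nu_r$ is a $1$-Lipschitz image of $\sigma_+$?
\end{question}

\end{document}
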